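# Feasible Iteration Removes Random and Quantum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible learning functional sees its input only by querying it. We ask what it gains from making its queries at random or in superposition when, like a total learner, it must give a definite answer on every input. The gain in the *number of queries* is known to be at most polynomial, but the known simulations are infeasible. We show that the gain in *time* is at most polynomial too. A circuit of size $s$ making $T$ random (respectively, quantum) queries can be simulated in time $s^{O(1)}$ with $O(T^3)$ (respectively, $O(T^4)$) classical queries. The simulation is deterministic, except that it needs estimates of the acceptance probabilities of circuits that make no queries. The exponent 4 is optimal. Consequently, superposition access to the input never gives a superpolynomial speedup on a total problem, and the derandomization theorems of Adleman and of Impagliazzo and Wigderson hold down to polylogarithmic time. For inputs with unbounded values, the simulation yields a form of learning in the limit that converges feasibly and whose early outputs cannot in general be feasibly suppressed.

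## 1 Introduction and Motivation

A *feasible one-shot learner* asks for some values of a function and then, within polynomial time, names a program for it. Case, Kötzing and Paddock [CKP07] modeled such learners by basic feasible functionals and iterated them under an ordinal count down. They mentioned probabilistic and quantum variants and proposed the probabilistic ones for further study. They also asked for a version of feasible iteration in which the outputs before the last cannot be suppressed.

Their learners are *total*: they give an answer on every input function. A natural counterpart for a probabilistic or quantum machine is that, on every input, some answer has probability at least $2/3$. Such a machine can use its extra resource in two ways, for its internal computation and for choosing its queries. We show that the second use can always be feasibly eliminated.

When only queries are counted, this is classical. A total Boolean function computed with $T$ random queries has a decision tree of depth $O(T^3)$ [Nis91]. For quantum queries, the bound $O(T^6)$ of [BBC+01] was improved to $O(T^4)$ in [ABK+21], which is optimal up to logarithms [ABB+17]. These proofs choose the next query by finding, say, a consistent accepting certificate or a monomial of top degree, and no feasible way to do that is known.

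When time is counted, much less was known. Impagliazzo and Naor [IN88] derandomized polylogarithmic time assuming $\mathrm P=\mathrm{NP}$. The corresponding quantum result, stated for generic oracles, assumes $\mathrm P=\mathrm{PSPACE}$ [FFKL03, FR99]. The closest unconditional work we know is that of Blanc, Lange and Tan [BLT19]. They derandomize polylogarithmic time after quasipolynomial preprocessing; in the quantum case their preprocessing is also exponential in the number of qubits. The simulations of [Zim07, Sha11] may err on some inputs. Pseudorandom generators do not apply directly, since the input is far longer than the running time and need not have a small circuit.

Our simulator behaves like the simplest learner in the limit. Its conjecture consists of the values seen so far, with zero everywhere else. In each trial it runs the given algorithm *on the conjecture* and credits every point with its probability of being queried. It looks up the true value at a point once that point's credit reaches 1.

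In Section 3 we collect the tools for analyzing this iteration. They adapt known ideas: query weights [BBBV97], prefix search [GL89], and the observation of Nisan and Smolensky (see [BW02]) and Midrijānis [Mid04] that a top monomial contains a sensitive block. Querying the heavy points of a simulated run occurs in [FR99, BM09], there with infeasible computation. The credits resemble the pricing method of [BE81].

In Section 4 we prove our main result, Theorem 11. The new step is to follow a nested chain of maximal monomials backwards through the trials. This confines a fixed share of all credit to one small set, which the simulator never has to find.

In Section 5 we draw the consequences for runtime. By Corollary 13, a quantum computer solving a total problem loses only polynomially if it must read its input classically. Corollary 14 derandomizes sublinear time with polynomially long advice, and without advice under the usual hardness assumption in place of $\mathrm P=\mathrm{NP}$. Corollaries 15 and 16 treat explicit decision trees and generic oracles.

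In Section 6 we return to learning. We define feasible limits and show that their early outputs cannot be feasibly suppressed (Proposition 19). Theorem 21 then removes random and quantum queries from their trials.

## 2 Mathematical Preliminaries

As in [CKP07], natural numbers are identified with their dyadic strings, and $|x|$ is the maximum of 1 and the length of $x$. For $f:\mathbb N\to\mathbb N$, put $|f|(n)=\max\{|f(x)| : |x|\le n\}$, where $\max\emptyset=0$.

A *second-order polynomial* $\mathbf q$ is built from constants and number variables by addition, multiplication and application of function variables. On nondecreasing functions it is monotone in all arguments. A *basic feasible functional* (BFF) is computed by a deterministic oracle Turing machine (OTM) in time bounded by a second-order polynomial in the lengths of its arguments. A query costs the length of its answer [KC96].

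A *finite oracle* is a map $a:Y\to\{0,1\}^m$, where $Y=\{0,1\}^\ell$. We use two kinds of *oracle circuits*, whose only input is the oracle.

- A *probabilistic* circuit has Boolean gates, fair random bits and oracle gates $y\mapsto a(y)$.
- A *quantum* circuit starts in the all-zero state. It uses a fixed finite universal gate set with algebraic entries, including NOT, Hadamard and Toffoli, and oracle gates $O_a:|y,v\rangle\mapsto|y,v\oplus a(y)\rangle$. Its output qubits are measured at the end.

In both cases $y$ is the *address* of the gate, and the output may have many bits. The *size* of a circuit is the length of its description, which we take to be at least $\ell+m$.

**Definition 1.** A circuit $C$ is *decisive* on $a$ iff, with oracle $a$, some output has probability at least $2/3$. That output is denoted $C[a]$. For $S\subseteq Y$, let $a_S$ agree with $a$ on $S$ and be zero elsewhere. The oracles $a_S$, including $a$ itself, are the *erasures* of $a$. Erasures $f_S$ of functions $f:\mathbb N\to\mathbb N$ are defined in the same way.

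A circuit for a total problem is decisive on all oracles. We will need decisiveness only on the erasures of the actual oracle.

**Definition 2.** A *probabilistic (quantum) estimator* is a function $E$ with the following property. For every probabilistic (quantum) circuit $D$ with one output bit and *no oracle gates*, and every $k\ge1$, the value $E(D,0^k)$ is an integer $j\in[0,k]$ with
$$|\,j/k-\Pr[D\text{ outputs }1]\,|\le 1/k .$$

**Remark 3.** We use two standard facts.

(a) By sampling, a probabilistic (quantum) machine can answer polynomially many such questions in polynomial time, all correctly except with exponentially small probability.

(b) A polynomial time probabilistic estimator exists iff $\mathrm{prBPP}=\mathrm{prP}$, and a quantum one exists iff $\mathrm{prBQP}=\mathrm{prP}$. Here "pr" marks the classes of promise problems. The first equality holds if some language in $\mathrm{DTIME}(2^{O(n)})$ needs circuits of size $2^{\Omega(n)}$ for all large $n$ [IW97].

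Every $g:\{0,1\}^Y\to\{0,1\}$ is represented by a unique multilinear real polynomial, whose degree we write $\deg(g)$. The following consequence of Huang's work [Hua19] is the only outside result used to prove Theorem 11.

**Theorem 4 ([ABK+21]).** There is a positive integer $c$ such that, if a total Boolean function $g$ is computed with error at most $1/3$ by a quantum algorithm making $Q$ queries, then $\deg(g)\le cQ^2$.

## 3 Query Weights and Maximal Monomials

**Assumption 5.** In this section and the next, $C$ is an oracle circuit of size $s$ with $T\ge1$ oracle gates, numbered in order of evaluation, and $E$ is an estimator of the same kind as $C$. We put
$$d=4cT^2,\qquad b=\begin{cases}3T,&\text{if } C\text{ is probabilistic;}\\ 36T^2,&\text{if } C\text{ is quantum.}\end{cases}$$

**Definition 6.** For an oracle $z$, the *query weight* $\mu_z$ is the following probability distribution on $Y$. Choose $j\in\{1,\dots,T\}$ uniformly, run $C$ with oracle $z$ until just before its $j$-th oracle gate, and read (or measure) that gate's address.

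The first lemma is the usual hybrid argument [Nis91, BBBV97].

**Lemma 7.** Suppose $z$ and $z'$ agree outside $B\subseteq Y$, $C$ is decisive on both, and $C[z]\ne C[z']$. Then $\mu_z(B)\ge1/b$.

*Proof.* Let $p_j$ be the probability that the $j$-th address lies in $B$ in the run on $z$, so that $\sum_jp_j=T\mu_z(B)$. The probabilities of the output $C[z]$ under $z$ and under $z'$ differ by at least $1/3$.

Suppose $C$ is probabilistic. With the same random bits, the two runs coincide unless the run on $z$ addresses $B$. Hence $1/3\le T\mu_z(B)$.

Suppose $C$ is quantum. Let $\psi_j$ be the state before the $j$-th oracle gate in the run on $z$. Let $\phi_j$ be the final state when the first $j$ oracle gates use $z$ and the others use $z'$. Then
$$\|\phi_j-\phi_{j-1}\|=\|(O_z-O_{z'})\psi_j\|\le2\sqrt{p_j}.$$
The probabilities that two unit vectors assign to a measurement outcome differ by at most the distance between the vectors. So, by Cauchy–Schwarz,
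$$1/3\le\|\phi_T-\phi_0\|\le2\sum_j\sqrt{p_j}\le2T\sqrt{\mu_z(B)}.\qquad\square$$

Next we approximate the weights of an explicitly given oracle from below.

**Lemma 8.** Suppose $z$ is given by a table of its nonzero values. With the help of $E$, one can list the nonzero values of a function $\nu:Y\to[0,1]$ such that
$$\mu_z(y)-\frac1{2bd}\ \le\ \nu(y)\ \le\ \mu_z(y)\qquad\text{for all }y\in Y. \tag{1}$$
This takes deterministic time polynomial in $s$ and the size of the table. All values of $\nu$ are multiples of $1/(6bdT)$.

*Proof.* Replace every oracle gate by a circuit that looks up the table. In the quantum case this is done exactly with NOT and Toffoli gates. For each entry, compute into an ancilla whether the address matches, add the value if it does, and uncompute the ancilla.

Let $k=6bd$. For a string $u$ of length at most $\ell$, let $p(u)$ be the $\mu_z$-probability that the address begins with $u$. This is the average of the acceptance probabilities of $T$ circuits without oracle gates. So $T$ calls to $E$ give a multiple $\hat p(u)$ of $1/(kT)$ with $|\hat p(u)-p(u)|\le1/k$.

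Keep the empty string. For each kept string of length less than $\ell$, examine both one-bit extensions $u$, and keep those with $\hat p(u)\ge2/k$. Every kept string has $p(u)\ge1/k$. So at most $k$ strings of each length are kept, and the search takes polynomial time.

For a kept $y\in Y$, put $\nu(y)=\hat p(y)-1/k$. This is nonnegative and lies between $\mu_z(y)-2/k$ and $\mu_z(y)$. For every other $y$, put $\nu(y)=0$. Some prefix of such a $y$ was rejected, so $\mu_z(y)<3/k$. Since $3/k=1/(2bd)$, we have (1). $\square$

The polynomial defined next is used only in the analysis.

**Definition 9.** Suppose $C$ is decisive on every erasure of $a$. For $e\in\{0,1\}^Y$, let $a^e$ result from $a$ by erasing the values at all $y$ with $e_y=1$. Let $g(e)=1$ if $C[a^e]\ne C[a]$, and $g(e)=0$ otherwise. Write
$$g(e)=\sum_{M\subseteq Y}\alpha_M\prod_{y\in M}e_y .$$
For $S\subseteq Y$, the family of *monomials surviving $S$* is
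$$\mathcal M(S)=\{M\subseteq Y:\alpha_M\ne0,\ M\cap S=\emptyset\}.$$

Note that $S\subseteq S'$ implies $\mathcal M(S')\subseteq\mathcal M(S)$.

**Lemma 10.** In the situation of Definition 9, the following hold for every $S\subseteq Y$.

(a) Every $M\in\mathcal M(S)$ satisfies $1\le\mathrm{card}(M)\le d$.

(b) If $\mathcal M(S)=\emptyset$, then $C[a_S]=C[a]$.

(c) If $M$ is maximal in $\mathcal M(S)$ under inclusion, then $\mu_{a_S}(M)\ge1/b$.

*Proof.* (a) We have $\alpha_\emptyset=g(0)=0$. Regard $a$ as fixed and $e$ as the input. An oracle gate for $a^e$ can be implemented with two queries to $e$: fetch $e_y$, add $a(y)$ if $e_y=0$, and uncompute $e_y$. Running $C$ in this way and comparing its output with the constant $C[a]$ computes $g$ with error at most $1/3$ on all $e$. This is a quantum algorithm with $2T$ queries, also when $C$ is probabilistic. Theorem 4 gives $\deg(g)\le c(2T)^2=d$.

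(b) Let $e^*$ be 0 on $S$ and 1 elsewhere, so that $a^{e^*}=a_S$. Then $g(e^*)=\sum_{M\in\mathcal M(S)}\alpha_M=0$.

(c) Fix all variables outside $M$ to their values in $e^*$. In the resulting polynomial, the coefficient of $\prod_{y\in M}e_y$ is
$$\sum_{M'\in\mathcal M(S),\ M'\supseteq M}\alpha_{M'}=\alpha_M\ne0 ,$$
by maximality. As $M\ne\emptyset$, the restricted function is not constant. So some $e$ agreeing with $e^*$ outside $M$ has $g(e)\ne g(e^*)$. Then $a^e$ and $a_S$ agree outside $M$, and $C[a^e]\ne C[a_S]$. Lemma 7 applies. $\square$

## 4 Feasible Iteration with Classical Queries

We can now prove the main theorem.

**Theorem 11 (Feasible Simulation).** There are a deterministic oracle machine Sim and a polynomial $p$ such that, for all $C$ and $E$ as in Assumption 5 and every oracle $a$ for $C$:

(a) on input $C$, with access to $a$ and $E$, Sim halts within $p(s)$ steps;

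(b) Sim queries $a$ at $O(T^3)$ points if $C$ is probabilistic, and at $O(T^4)$ points if $C$ is quantum;

(c) if $C$ is decisive on every erasure of $a$, then Sim outputs $C[a]$.

*Proof.* Let $K=4bd$. Sim maintains a set $S$ of queried points, the table of $a_S$, and a *credit* for each point. Only nonzero credits are stored.

```
Sim on C:
  S := empty set; all credits are 0
  for trial i = 0, ..., K-1:
      compute ν for the conjecture a_S, as in Lemma 8
      for each y outside S, add ν(y) to the credit of y
      for each y outside S with credit ≥ 1, query a(y) and put y into S
  for each output bit of C, estimate to within 1/10 the probability
      that it is 1 with oracle a_S
  output these estimates, each rounded to 0 or 1
```

Let $S_i$ be the value of $S$ at the start of trial $i$, and let $S_K$ be its final value. Let $\nu_i$ be the function computed in trial $i$.

By (1), each trial hands out a total credit of at most 1. Every queried point holds a credit of at least 1. Hence $\mathrm{card}(S_K)\le K=4bd$, which proves (b).

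It follows that all tables have polynomial size. By Lemma 8, each trial takes polynomial time, and all credits have the common denominator $6bdT$. The last step uses table lookup and $E$ in the same way. This proves (a).

For (c), suppose $C$ is decisive on every erasure of $a$.

*Claim:* $\mathcal M(S_K)=\emptyset$.

*Proof (of claim).* Suppose there is some $M_K\in\mathcal M(S_K)$. For $i=K-1,\dots,0$ in turn, choose a maximal member $M_i$ of $\mathcal M(S_i)$ that contains $M_{i+1}$. This is possible because $M_{i+1}\in\mathcal M(S_{i+1})\subseteq\mathcal M(S_i)$. We obtain
$$M_0\supseteq M_1\supseteq\dots\supseteq M_K,\qquad M_i\cap S_i=\emptyset,\qquad \mathrm{card}(M_0)\le d .$$
Since $M_i$ avoids $S_i$, its points receive the total credit $\nu_i(M_i)$ in trial $i$. By (1) and Lemma 10,
$$\nu_i(M_i)\ \ge\ \mu_{a_{S_i}}(M_i)-\frac{d}{2bd}\ \ge\ \frac1{2b}.$$
All this credit goes to points of $M_0$. After $K$ trials, $M_0$ therefore holds at least $K/(2b)=2d$.

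On the other hand, a point receives credit only in trials that it enters with credit below 1, and it receives at most 1 per trial. So every credit stays below 2, and $M_0$ holds less than $2d$. This is a contradiction. $\square$ (of claim)

By the claim and Lemma 10(b), $C[a_{S_K}]=C[a]$. With oracle $a_{S_K}$, each output bit thus agrees with the corresponding bit of $C[a]$ with probability at least $2/3$. Rounding the estimates recovers $C[a]$. $\square$ (of theorem)

**Remark 12.** Theorem 11 is sharp in three respects.

(a) The exponent 4 cannot be lowered. For fixed $C$ and $E$, Sim is a deterministic decision tree. There are total functions computable with $T$ quantum queries that need $T^4/(\log T)^{O(1)}$ deterministic ones [ABB+17].

(b) The estimator is exactly the help required. A circuit may ignore its oracle, so any algorithm satisfying (a) and (c) of the theorem solves all of prBPP, respectively prBQP. Hence such an algorithm exists *without* an estimator iff $\mathrm{prBPP}=\mathrm{prP}$, respectively $\mathrm{prBQP}=\mathrm{prP}$.

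(c) Decisiveness on $a$ alone does not suffice. One random query distinguishes Boolean oracles with at least two thirds ones from those with at most one third, whereas a decision tree needs $\Omega(2^\ell)$ queries. Simon's problem [Sim97] similarly separates quantum from random queries.

## 5 Upper Bounds on Runtime

Let $t(n)\ge\log_2 n$ be computable in time $t(n)^{O(1)}$. An *algorithm of time $t$ with $T$ queries* is a family of oracle circuits $C_n$, where $C_n$ has $T(n)$ oracle gates and is produced from $n$ in $t(n)$ steps. The oracle of $C_n$ is the input $w\in\{0,1\}^n$, padded with zeros. Probabilistic machines with random access to their input have this form, up to a polynomial in $t$. In the quantum case the oracle gate is what a quantum random access memory provides.

The algorithm *computes* a function $F$ iff $C_n[w]=F(w)$ for every $w$ of length $n$ in the domain of $F$.

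In the next two corollaries, $F$ is any total function on strings. More generally, its domain may be any set closed under changing ones to zeros, such as the adjacency matrices of planar graphs. Then $C_n$ is decisive on all erasures of every admissible input, so Theorem 11 applies. The interesting case is that $t$ is much smaller than $n$.

**Corollary 13 (Quantum Access).** If a quantum algorithm of time $t$ with $T$ queries computes $F$, then a quantum computer can compute $F$ with bounded error in time $t^{O(1)}$ while reading only $O(T^4)$ input bits, all classically. If $\mathrm{prBQP}=\mathrm{prBPP}$, a probabilistic computer suffices.

*Proof.* Run Sim on $C_n$ for at most $p(t)$ steps, and answer its questions to $E$ by Remark 3(a). These questions involve no access to $w$. If $\mathrm{prBQP}=\mathrm{prBPP}$, they can be answered in probabilistic polynomial time. $\square$

Adleman's argument [Adl78] fixes the random bits by a union bound over all $2^n$ inputs, at the cost of a factor of order $n$ in time. With Theorem 11 we can take the union bound over the questions to the estimator instead.

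**Corollary 14 (Random Access).** Suppose a probabilistic algorithm of time $t$ with $T$ queries computes $F$.

(a) A deterministic machine computes $F$ in time $t^{O(1)}$ with $O(T^3)$ queries, given an advice string of length $t^{O(1)}$ that depends only on $n$. With probability at least $1-2^{-t}$, a uniformly random advice string works for *all* inputs of length $n$.

(b) If $\mathrm{prBPP}=\mathrm{prP}$, no advice is needed. In particular, the hardness assumption in Remark 3(b) implies
$$\mathrm{BPTIME}(\mathrm{polylog}\,n)=\mathrm{DTIME}(\mathrm{polylog}\,n).$$

*Proof.* Part (b) follows from Theorem 11 and Remark 3(b).

For (a), let $P=p(t)$. There are fewer than $2^{P+1}$ questions $(D,0^k)$ of length at most $P$. Let the advice consist of $R=2P^2(P+t+2)$ random strings of length $P$. Answer $(D,0^k)$ by running $D$ on each of these strings and rounding $k$ times the acceptance frequency to an integer.

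This answer is correct if the frequency is within $1/(2k)$ of the true probability. Since $k\le P$, Hoeffding's inequality bounds the probability of failure by $2e^{-R/(2P^2)}\le2^{-(P+t+1)}$. So, with probability at least $1-2^{-t}$, all questions of length at most $P$ are answered as by an estimator. Sim is then correct on every input. $\square$

A *randomized decision tree* has inner nodes that either toss a fair coin or read an input bit. Suppose such a tree has description length $N$, reads at most $T$ bits on each path, and computes a total function $F:\{0,1\}^n\to\{0,1\}$ with error at most $1/3$. The algorithm of [BLT19] builds a deterministic tree for $F$, of minimum depth, in time $N^{O(1)}n^{O(T^3)}$. If Nisan's depth bound is enough, a single branch can be followed in polynomial time.

**Corollary 15.** Given such a tree, $F(w)$ can be computed deterministically in time $N^{O(1)}$ with $O(T^3)$ queries to $w$. A deterministic tree of depth $O(T^3)$ for $F$ can be built in time $N^{O(1)}2^{O(T^3)}$.

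*Proof.* Add dummy reads so that every path has exactly $T$ of them, and view the tree as an oracle circuit. For an oracle $z$ given by a table, one pass over the tree computes $\mu_z$ and the acceptance probability exactly. So Sim can run with $\nu=\mu_z$ and without an estimator. To build the whole tree, run Sim on every sequence of answers. $\square$

A set $A$ is *Cohen generic* iff, for every arithmetical set $W$ of finite binary sequences, some initial segment of $A$ either lies in $W$ or has no extension in $W$.

**Corollary 16.** Let $A$ be Cohen generic. Every language in $\mathrm{BQP}^A$ is decided in quantum polynomial time with only classical queries to $A$. If $\mathrm{prBPP}=\mathrm{prP}$, then $\mathrm{BPP}^A=\mathrm P^A$. If $\mathrm{prBQP}=\mathrm{prP}$, then $\mathrm{BQP}^A=\mathrm P^A$.

*Proof.* We use the argument of [BI87]. Take a polynomially clocked machine that is decisive on all inputs with oracle $A$. Let $W$ consist of the finite sequences that, for some input, cover all possible queries and make the machine indecisive. No initial segment of $A$ lies in $W$, so some initial segment $\sigma$ has no extension in $W$. Build $\sigma$ into the machine. It is now decisive with every oracle and behaves as before with $A$. Apply Theorem 11 and Remark 3 to its circuit on each input. $\square$

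## 6 Feasible Limits

For inputs $f:\mathbb N\to\mathbb N$ there is a further obstacle. Sim needs a bound on the running time, and $\mathbf q(|f|,|x|)$ is in general not feasibly computable from $f$ (see [KS17]). We therefore let trial $t$ proceed as though $t$ were such a bound.

**Definition 17.** Let $\mathcal S$ be a set of functions. A functional $G:\mathcal S\times\mathbb N\to\mathbb N$ is a *feasible limit* iff there are a BFF $H$ and a second-order polynomial $\mathbf q\ge1$ such that
$$H(f,x,0^t)=G(f,x)\qquad\text{for all } f\in\mathcal S,\ x\in\mathbb N \text{ and } t\ge\mathbf q(|f|,|x|).$$
The set $\mathcal S$ is *feasibly learnable in the limit* iff there is such a $G$ for which $G(f,0)$ is a program for $f$, for all $f\in\mathcal S$.

The total time spent until convergence is again bounded by a second-order polynomial. So the exponential runtimes of [CKP07] do not arise, and postponing work to later trials, as in [Pit89], gains at most a polynomial amount of time.

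The next proposition identifies what a feasible limit lacks in order to stop, namely an upper bound on $|f|$. Supplying such a bound is in the spirit of the length-monotone names of [KC12].

**Proposition 18.** A total functional $G$ is a feasible limit iff there is a BFF $J$ such that $J(f,h,x)=G(f,x)$ whenever $|h(0^n)|\ge|f|(n)$ for all $n$.

*Proof.* Given $H$ and $\mathbf q$, let $J$ compute $t=\mathbf q(\lambda n.|h(0^n)|,|x|)$ in unary and output $H(f,x,0^t)$. Induction on $\mathbf q$ shows that $t\ge\mathbf q(|f|,|x|)$.

Conversely, let $J$ run in time $\mathbf r$. For $t\ge 1$, put $f^t=\lambda y.\min(f(y),2^t-1)$. Then $|f^t|\le|f|$, and all values of $f^t$ have length at most $t$. Hence
$$H(f,x,0^t):=J(f^t,\lambda y.0^t,x)=G(f^t,x),$$
and $H$ is a BFF.

Let $h(y)=0^{|f|(|y|)}$. Then $|h|=|f|$, and $h$ is an admissible bound for both $f$ and $f^t$. If $t>\mathbf r(|f|,|f|,|x|)$, the computation of $J(f,h,x)$ receives only answers of length less than $t$. It therefore coincides with that of $J(f^t,h,x)$, and $G(f^t,x)=G(f,x)$. $\square$

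Since $|f|$ is computable from $f$, early outputs can always be suppressed by a learner with unrestricted time. A feasible learner cannot always do so, even with randomness.

**Proposition 19.** There is a set $\mathcal S$ that is feasibly learnable in the limit, but for which no probabilistic OTM running in second-order polynomial time outputs, on each $f\in\mathcal S$, a program for $f$ with probability at least $2/3$.

*Proof.* For $n\ge1$, let $f_n$ have the string $1^n$ as its value at 0, and be zero elsewhere. For $1\le y\le2^n$, let $f_{n,y}$ differ from $f_n$ only in having the value $1^{2^n}$ at $y$. Let $\mathcal S$ consist of all these functions.

Trial $t$ lists the nonzero values among $f(0),\dots,f(t)$. Using linear time s-m-n [RC94], it outputs a program for the function that has these values and is zero elsewhere. On $f_n$, all trials give the same correct program. On $f=f_{n,y}$, all trials $t\ge y$ do, and $y\le2^n\le|f|(|f|(1))$.

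A one-shot learner runs on $f_n$ for only $n^{O(1)}$ steps. For large $n$, it therefore queries some $y\in\{1,\dots,2^n\}$ with probability less than $1/3$. On $f_{n,y}$ it then outputs a program for $f_n$ with probability more than $1/3$, and so fails. $\square$

We now allow the trials themselves to be probabilistic or quantum. Let $f^{[t]}$ be the finite oracle $y\mapsto\min(f(y),2^t-1)$ for $y<2^t$, with addresses and values written as $t$-bit binary numerals.

**Definition 20.** A *probabilistic (quantum) trial scheme* is a polynomial time map from pairs $(x,0^t)$ to probabilistic (quantum) oracle circuits $C_{x,t}$. It *converges to $G$ on $\mathcal S$ within $\mathbf q\ge1$* iff, for all $f\in\mathcal S$, all $x$ and all $t\ge\mathbf q(|f|,|x|)$, the circuit $C_{x,t}$ is decisive on $f^{[t]}$ with value $G(f,x)$.

One-shot machines are a special case. Suppose a probabilistic OTM computes $G$ with error at most $1/3$, in fewer than $\mathbf q$ steps on every path. Cutting it off at $t$ steps gives such a scheme, because a run of fewer than $t$ steps cannot tell $f$ from $f^{[t]}$.

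**Theorem 21.** Let $\mathcal S$ be closed under erasures; for example, let it be the set of all functions. Suppose a probabilistic (quantum) trial scheme converges to $G$ on $\mathcal S$ within $\mathbf q$. Then there is a BFF $H$ such that, for every probabilistic (quantum) estimator $E$,
$$H(f,E,x,0^t)=G(f,x)\qquad\text{for all } f\in\mathcal S,\ x\in\mathbb N\text{ and } t\ge\mathbf q(|f|,|x|).$$
In particular, if $\mathrm{prBPP}=\mathrm{prP}$ (respectively, $\mathrm{prBQP}=\mathrm{prP}$), then $G$ is a feasible limit, and on the $\{0,1\}$-valued members of $\mathcal S$ it agrees with a BFF.

*Proof.* Let $H$ run Sim on $C_{x,t}$ with the oracles $f^{[t]}$ and $E$, cut off at the time bound of Theorem 11(a). Each query to $f^{[t]}$ needs one query to $f$, of cost at most $|f|(t)$. So $H$ is a BFF.

Let $f\in\mathcal S$ and $t\ge\mathbf q(|f|,|x|)$. Every erasure of $f^{[t]}$ has the form $(f_S)^{[t]}$, where $f_S\in\mathcal S$. Erasing never lengthens a value, so
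$$\mathbf q(|f_S|,|x|)\le\mathbf q(|f|,|x|)\le t.$$
Thus $C_{x,t}$ is decisive on every erasure of $f^{[t]}$. By Theorem 11(c), Sim outputs $G(f,x)$.

For the last statement, take $E$ computable in polynomial time. For $\{0,1\}$-valued $f$ we have $|f|\le1$, so the single trial $t=\mathbf q(\lambda n.1,|x|)$ suffices. $\square$

The theorem applies to every total learner in the sense of Section 1, whatever class it learns. Only the domain on which the learner gives definite answers has to be closed under erasures.

## 7 Conclusions and Future Work

On total problems, and more generally on domains closed under erasures, random and quantum queries can be replaced by a feasible iteration with classical queries. Any superpolynomial advantage that remains comes from computation on values already read. The iteration matches Nisan's cubic query bound and the optimal quartic bound for quantum queries.

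We have made no attempt to minimize the degree of the polynomial $p$. We also do not know whether $\mathrm P=\mathrm{BPP}$, for languages rather than promise problems, suffices in Corollary 14(b). Finally, it would be interesting to know which other promises allow a feasible simulation. For these, completing the known values by zeros would have to give way to a conjecture that respects the promise.

## References

[ABB+17] Ambainis, A., Balodis, K., Belovs, A., Lee, T., Santha, M., Smotrovs, J.: Separations in query complexity based on pointer functions. Journal of the ACM 64(5) (2017)

[ABK+21] Aaronson, S., Ben-David, S., Kothari, R., Rao, S., Tal, A.: Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In: STOC (2021)

[Adl78] Adleman, L.: Two theorems on random polynomial time. In: FOCS (1978)

[BBBV97] Bennett, C., Bernstein, E., Brassard, G., Vazirani, U.: Strengths and weaknesses of quantum computing. SIAM Journal on Computing 26(5), 1510–1523 (1997)

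[BBC+01] Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R.: Quantum lower bounds by polynomials. Journal of the ACM 48(4), 778–797 (2001)

[BE81] Bar-Yehuda, R., Even, S.: A linear-time approximation algorithm for the weighted vertex cover problem. Journal of Algorithms 2, 198–203 (1981)

[BI87] Blum, M., Impagliazzo, R.: Generic oracles and oracle classes. In: FOCS (1987)

[BLT19] Blanc, G., Lange, J., Tan, L.-Y.: Constructive derandomization of query algorithms. arXiv:1912.03042 (2019)

[BM09] Barak, B., Mahmoody-Ghidary, M.: Merkle puzzles are optimal. In: CRYPTO (2009)

[BW02] Buhrman, H., de Wolf, R.: Complexity measures and decision tree complexity: a survey. Theoretical Computer Science 288, 21–43 (2002)

[CKP07] Case, J., Kötzing, T., Paddock, T.: Feasible iteration of feasible learning functionals. In: ALT 2007, LNAI 4754, pp. 34–48 (2007)

[FFKL03] Fenner, S., Fortnow, L., Kurtz, S., Li, L.: An oracle builder's toolkit. Information and Computation 182, 95–136 (2003)

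[FR99] Fortnow, L., Rogers, J.: Complexity limitations on quantum computation. Journal of Computer and System Sciences 59, 240–252 (1999)

[GL89] Goldreich, O., Levin, L.: A hard-core predicate for all one-way functions. In: STOC (1989)

[Hua19] Huang, H.: Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. Annals of Mathematics 190, 949–955 (2019)

[IN88] Impagliazzo, R., Naor, M.: Decision trees and downward closures. In: Structure in Complexity Theory (1988)

[IW97] Impagliazzo, R., Wigderson, A.: P = BPP if E requires exponential circuits: derandomizing the XOR lemma. In: STOC (1997)

[KC96] Kapron, B., Cook, S.: A new characterization of type-2 feasibility. SIAM Journal on Computing 25, 117–132 (1996)

[KC12] Kawamura, A., Cook, S.: Complexity theory for operators in analysis. ACM Transactions on Computation Theory 4(2) (2012)

[KS17] Kawamura, A., Steinberg, F.: Polynomial running times for polynomial-time oracle machines. In: FSCD (2017)

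[Mid04] Midrijānis, G.: Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168 (2004)

[Nis91] Nisan, N.: CREW PRAMs and decision trees. SIAM Journal on Computing 20(6), 999–1007 (1991)

[Pit89] Pitt, L.: Inductive inference, DFAs, and computational complexity. In: Analogical and Inductive Inference, LNAI 397 (1989)

[RC94] Royer, J., Case, J.: Subrecursive Programming Systems: Complexity and Succinctness. Birkhäuser (1994)

[Sha11] Shaltiel, R.: Weak derandomization of weak algorithms: explicit versions of Yao's lemma. Computational Complexity 20, 87–143 (2011)

[Sim97] Simon, D.: On the power of quantum computation. SIAM Journal on Computing 26(5), 1474–1483 (1997)

[Zim07] Zimand, M.: On derandomizing probabilistic sublinear-time algorithms. In: Conference on Computational Complexity (2007)
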